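\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}

\title{\textbf{A Short Proof of Strong Convergence for\\
Remotest Operator Control String-Averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
String-averaging with remotest operator control is an iterative method for
finding a common fixed point of finitely many operators. Each string of indices
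contributes the operator that moves the current iterate the most, and the
resulting points are averaged. Censor, Nisenbaum and Reich proved that the
dynamic version of this method converges strongly for boundedly regular cutters
whose fixed point sets form a boundedly regular family. We give a short,
self-contained proof of their theorem. It rests on one inequality: every
iteration reduces the squared distance to each solution by at least a fixed
multiple of the largest squared displacement in the whole family. The proof
involves no weak convergence, no estimate of the step lengths and no tracking
of indices across iterations. It does not need the repetitiveness assumption of
the original theorem, and it covers the static and dynamic methods at once.
\end{abstract}

\noindent Keywords: String-averaging; Remotest operator control; Common fixed
point problem; Cutter; Bounded regularity; Fej\'er monotonicity.

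\section{Introduction}

An iterative method for a problem with many constraints must decide, at each
step, which constraints to act on. A string-averaging (SA) method, in the sense
of Censor, Elfving and Herman \cite{CEH}, arranges the constraints in lists
called ``strings'', computes one end-point per string, and averages the
end-points. Its usual task is the common fixed point problem (CFPP): given
finitely many operators $(T_i)_{i\in I}$ on a real Hilbert space, find a point
of $F:=\bigcap_{i\in I}\Fix T_i$, which is assumed to be nonempty.

In most of the literature an end-point is obtained by composing the operators
of a string; see, e.g., \cite{CZas,RZ,CRZ,BarC}. Censor, Nisenbaum and Reich
\cite{CNR} recently proposed applying only the operator of the string that
displaces the current iterate the most, a rule they call remotest operator
control (ROC). Their main result \cite[Theorem 17]{CNR} is the strong
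convergence of the resulting dynamic SA (DSA) method. Its proof follows each
index through windows of consecutive iterations, obtains weak convergence from
demi-closedness and Opial's Lemma, and then passes to convergence in norm. The
result can also be deduced from the theorem of Kolobov, Reich and Zalas on
double-layer algorithms \cite[Theorem 16]{KRZ}. This is the shortest earlier
route that we know. It draws on the calculus of strongly quasi-nonexpansive
operators, first to show that the steps tend to zero and then to recover the
individual displacements from the steps.

We show that none of these stages is needed. The strings cover $I$, so one of
them realizes the largest displacement in the whole family. Keeping only that
string's term in the usual Fej\'er estimate shows at once that all the
displacements tend to zero. The two regularity hypotheses and the triangle
inequality finish the proof.

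The ideas we use are classical, and our contribution is the shorter argument.
Measuring progress by the worst constraint is familiar from projection methods;
see Gubin, Polyak and Raik \cite{GPR}, Beck and Teboulle \cite{BT}, and
especially the algorithms that ``consider remotest sets'' of Bauschke and
Borwein \cite{BB}. For fixed strings, the displacements within a string are
already bounded by their maximum in the proof of \cite[Theorem 22]{CNR}. Our
closing Cauchy argument is the standard one for Fej\'er monotone sequences;
see, e.g., \cite[Theorem 2.16]{BB} and \cite[Theorem 4.1]{KLN}. It also ends
the proof in \cite{CNR}. These references are given for credit only, and no
proof below relies on them.

Section \ref{sec:prelim} collects the definitions, and Section
\ref{sec:scheme} describes the algorithm. Section \ref{sec:main} contains the
proof, a comparison with the earlier arguments, and the finite-dimensional and
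static cases. We close with some comments in Section \ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real Hilbert space, $I$ is a nonempty finite set and
$\NN:=\{0,1,2,\ldots\}$. We write $d(x,D):=\inf_{z\in D}\|x-z\|$ for a nonempty
set $D\subseteq\HH$, and $\Fix T:=\{x\in\HH\mid T(x)=x\}$ for an operator
$T:\HH\to\HH$.

The operators we work with form the class $\mathcal{T}$ of Bauschke and
Combettes \cite{BC}.

\begin{defn}
An operator $T:\HH\to\HH$ with $\Fix T\neq\emptyset$ is a \emph{cutter} if
$\langle x-T(x),z-T(x)\rangle\le0$ whenever $x\in\HH$ and $z\in\Fix T$.
\end{defn}

For a cutter $T$, expanding $\|x-z\|^2=\|(x-T(x))-(z-T(x))\|^2$ gives
\begin{equation}\label{eq:cutter}
\|T(x)-z\|^2+\|T(x)-x\|^2\le\|x-z\|^2
\qquad(x\in\HH,\ z\in\Fix T).
\end{equation}
Dropping the first term and taking the infimum over $z$, we also get
\begin{equation}\label{eq:displacement}
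\|T(x)-x\|\le d(x,\Fix T)\qquad(x\in\HH).
\end{equation}

Two notions of regularity appear in the theorem. The one for operators is due
to Cegielski and Zalas \cite{CZ13}, and its present name comes from
\cite{BNP}. For the one for sets, see \cite[Definition 5.1]{BB}.

\begin{defn}\label{def:BRop}
A cutter $T$ is \emph{boundedly regular} (BR) if every bounded sequence
$(u^k)_{k\in\NN}$ with $\|T(u^k)-u^k\|\to0$ satisfies $d(u^k,\Fix T)\to0$.
\end{defn}

\begin{defn}\label{def:BRsets}
A family $(D_i)_{i\in I}$ of subsets of $\HH$ with nonempty intersection $D$ is
\emph{boundedly regular} if every bounded sequence $(u^k)_{k\in\NN}$ with
$\max_{i\in I}d(u^k,D_i)\to0$ satisfies $d(u^k,D)\to0$.
\end{defn}

\section{The ROC DSA Algorithmic Scheme}\label{sec:scheme}

We restate \cite[Algorithm 5]{CNR} in lighter notation.

\begin{defn}
A \emph{string} is a nonempty list, finite or infinite, of elements of $I$. A
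finite set of strings is \emph{fit} if every $i\in I$ occurs in at least one of
its strings.
\end{defn}

\begin{algorithm}[H]
\caption{\textbf{The ROC DSA method of \cite{CNR}}}\label{alg:roc}
Initialization: Take any $x^0\in\HH$.\\
Iterative Step: At $x^k$, take a fit set of strings
$\Omega_k=\{I^k_1,\ldots,I^k_{J_k}\}$ and positive weights
$\omega^k_1,\ldots,\omega^k_{J_k}$ with sum $1$.\\
(i) For each $t=1,\ldots,J_k$, select an index $i$ that maximizes
$\|T_i(x^k)-x^k\|$ over the string $I^k_t$, and define the end-point
$y^k_t:=T_i(x^k)$.\\
(ii) Set
\begin{equation}
x^{k+1}:=\sum_{t=1}^{J_k}\omega^k_t\,y^k_t.
\end{equation}
\end{algorithm}

Since $I$ is finite, a maximizer exists even for the infinite strings of
\cite[Remark 18]{CNR}. Ties may be broken in any way, and in particular by the
minimum index rule of \cite{CNR}. An index that occurs in the strings need not
ever be selected, as the next example shows.

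\begin{example}\label{ex:unselected}
Let $\HH=\mathbb{R}$, let $T_i(x):=ix/4$ for $i=1,2,3$, and let $x^0=1$. These
operators are BR cutters with fixed point set $\{0\}$. Let $\Omega_k$ alternate
between $\{(1,3),(2)\}$ and $\{(1),(2,3)\}$, with equal weights. Every
iteration selects the indices $1$ and $2$. Thus $x^k=(3/8)^k$, and the index
$3$ is never selected.
\end{example}

\section{Main Results}\label{sec:main}

Let $(T_i)_{i\in I}$ be cutters with $F:=\bigcap_{i\in I}\Fix T_i\neq\emptyset$,
and denote their largest displacement at $x\in\HH$ by
\begin{equation}
\rho(x):=\max_{i\in I}\|T_i(x)-x\|.
\end{equation}
The following lemma is all that we need to know about the algorithm.

\begin{lem}\label{lem:descent}
Let $(x^k)_{k\in\NN}$ be generated by Algorithm \ref{alg:roc} with all weights
at least $\Delta>0$. Then, for all $z\in F$ and $k\in\NN$,
\begin{equation}\label{eq:descent}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\Delta\,\rho(x^k)^2.
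\end{equation}
\end{lem}

\begin{proof}
The convexity of $\|\cdot\|^2$ and \eqref{eq:cutter} give
\begin{equation}\label{eq:chain}
\|x^{k+1}-z\|^2\le\sum_{t=1}^{J_k}\omega^k_t\|y^k_t-z\|^2
\le\|x^k-z\|^2-\sum_{t=1}^{J_k}\omega^k_t\|y^k_t-x^k\|^2.
\end{equation}
Since $\Omega_k$ is fit, some string $I^k_t$ contains an index attaining the
maximum $\rho(x^k)$. For this string $\|y^k_t-x^k\|=\rho(x^k)$, so the last sum
is at least $\Delta\,\rho(x^k)^2$.
\end{proof}

The next statement is \cite[Theorem 17]{CNR} with one hypothesis removed,
namely repetitiveness, which asks that each index recur with bounded gaps. For
the indices occurring in the strings, this already follows from fitness. For
the selected indices it can fail, by Example \ref{ex:unselected}, and we do not
assume it.

\begin{thm}\label{thm:main}
Let $(T_i)_{i\in I}$ be finitely many BR cutters whose fixed point sets have a
nonempty intersection $F$ and form a boundedly regular family. If
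$(x^k)_{k\in\NN}$ is generated by Algorithm \ref{alg:roc} with all weights at
least $\Delta>0$, then it converges in norm to a point $x^*\in F$.
\end{thm}

\begin{proof}
By \eqref{eq:descent}, for each $z\in F$ the sequence $(\|x^k-z\|)_{k\in\NN}$
is nonincreasing, and hence convergent. Thus $(x^k)_{k\in\NN}$ is bounded, and
\[
\Delta\,\rho(x^k)^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2\to0.
\]
That is, $\|T_i(x^k)-x^k\|\to0$ for every $i\in I$. Definition \ref{def:BRop}
gives $d(x^k,\Fix T_i)\to0$ for each of the finitely many $i$, and Definition
\ref{def:BRsets} then gives $d(x^k,F)\to0$.

For $n\ge k$ and $z\in F$ we have
$\|x^n-x^k\|\le\|x^n-z\|+\|x^k-z\|\le2\|x^k-z\|$. Taking the infimum over $z$
yields
\[
\sup_{n\ge k}\|x^n-x^k\|\le2\,d(x^k,F)\to0.
\]
So $(x^k)_{k\in\NN}$ is a Cauchy sequence, and its limit $x^*$ satisfies
$d(x^*,F)=\lim_k d(x^k,F)=0$. By \eqref{eq:displacement},
$\|T_i(x^*)-x^*\|\le d(x^*,\Fix T_i)\le d(x^*,F)=0$ for every $i\in I$. Hence
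$x^*\in F$.
\end{proof}

\begin{rem}[Comparison with earlier proofs]
Inequality \eqref{eq:chain} is well known; see \cite[Proposition 4.5]{CZ14},
\cite[Theorem 8]{KRZ} and the proof of \cite[Lemma 14]{CNR}. The saving comes
from bounding its last sum by $\Delta\,\rho(x^k)^2$ right away.

(a) The proof of \cite[Theorem 17]{CNR} controls $T_i$ only at shifted iterates
$x^{k+r_i(k)}$. It therefore needs a multi-step inequality, a lemma showing
that $\|x^{k+1}-x^k\|\to0$, and an argument carrying the information back to
$x^k$. It also places the limit in $F$ by means of weak compactness,
demi-closedness and Opial's Lemma, as does the proof of the static result
\cite[Theorem 22]{CNR}. Here all the operators are controlled at $x^k$ itself,
and \eqref{eq:displacement} places the limit in $F$.

(b) To deduce Theorem \ref{thm:main} from \cite[Theorem 16]{KRZ}, take $I$ as
the outer control, the selected indices as the inner control, the displacements
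as proximity functions and $1$ as the relaxation parameter, and add up the
weights of strings that select the same index. Thus the redundancy of
repetitiveness is implicit in \cite{KRZ}. With these choices the window
argument of that proof becomes trivial, but three other stages remain. The
averaged operator is shown to be strongly quasi-nonexpansive, by a quoted
theorem on convex combinations. From this, $\|x^{k+1}-x^k\|\to0$ is deduced.
The displacements are then recovered through an estimate from \cite{CZ14},
which in our notation reads
\[
\frac{1}{2R}\sum_{t=1}^{J_k}\omega^k_t\|y^k_t-x^k\|^2\le\|x^{k+1}-x^k\|
\qquad(z\in F,\ R>0,\ R\ge\|x^k-z\|).
\]
Our proof omits all three stages. The convergence criterion for Fej\'er
monotone sequences, which is also quoted there, is proved in our last
paragraph.
\end{rem}

The other two convergence theorems of \cite{CNR} follow from Theorem
\ref{thm:main}. We begin with the finite-dimensional one,
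\cite[Theorem 19]{CNR}.

\begin{cor}
If $\dim\HH<\infty$, then Theorem \ref{thm:main} holds without the assumption
that $(\Fix T_i)_{i\in I}$ is boundedly regular.
\end{cor}

\begin{proof}
The assumption holds automatically, by the usual compactness argument.
Otherwise there would be an $\varepsilon>0$ and a bounded sequence
$(u^k)_{k\in\NN}$ with $\max_{i\in I}d(u^k,\Fix T_i)\to0$ and
$d(u^k,F)\ge\varepsilon$ for all $k$. A cluster point $u$ of this sequence
satisfies $d(u,\Fix T_i)=0$ for every $i$, so $u\in F$ by
\eqref{eq:displacement}. This contradicts $d(u,F)\ge\varepsilon$.
\end{proof}

The static result, \cite[Theorem 22]{CNR}, needs no separate argument.

\begin{cor}
Let $(T_i)_{i\in I}$ be as in Theorem \ref{thm:main}. If Algorithm
\ref{alg:roc} uses the same strings and weights in every iteration, then its
iterates converge in norm to a point of $F$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} with $\Delta$ equal to the smallest weight.
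\end{proof}

\section{Concluding Comments}\label{sec:conclusion}

The proof uses a single feature of the strings: in each iteration, an end-point
with the largest displacement in the whole family receives weight at least
$\Delta$. The lengths of the strings, the order of their entries and the way
they change between iterations play no role.

Even this feature can be relaxed. Drop both fitness and the lower bound on the
weights, and let $\delta_k\ge0$ be the total weight of the strings with
$\|y^k_t-x^k\|=\rho(x^k)$. The conclusion of Theorem \ref{thm:main} then holds
whenever $\sum_k\delta_k=\infty$, a condition of the type used in \cite{BB} for
projection algorithms. Indeed, \eqref{eq:chain} gives \eqref{eq:descent} with
$\delta_k$ in place of $\Delta$, so the iterates are bounded and
$\sum_k\delta_k\,\rho(x^k)^2<\infty$. Hence $\rho(x^k)\to0$ along a
subsequence, and the regularity hypotheses give $d(x^k,F)\to0$ along that
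subsequence. Since $d(x^k,F)$ is nonincreasing, it tends to zero, and the last
paragraph of the proof of Theorem \ref{thm:main} applies unchanged.

\end{document}
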